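\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\cov}{\mathrm{cov}}

\title{The size of a compound channel and the need for random codes in source-channel separation: a Gilbert-Varshamov threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The three parts of this paper concern a general, possibly non-causal, compound channel which communicates an i.i.d.\ source to within a distortion $D$ without shared randomness. Alphabets are finite, distortion is additive, the criterion is the probability of excess distortion, $D$ exceeds the least possible distortion, and $R(D)>0$. Such a channel is known to carry bits at all rates below $R(D)$ with random codes, and possibly at no positive rate without them. The question asked here is how large the compound set must be before random codes are needed. Roughly, the set has size exponent $\gamma$ if $2^{2^{n\gamma}}$ channels approximate it at block-length $n$.

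In Part I the threshold is proved to be the Gilbert-Varshamov rate $G(D)$, which is $1-H_b(2D)$ for fair bits, Hamming distortion and $D\le 1/4$. If $\gamma<G(D)$, the worst-case capacity without shared randomness is $R(D)$ under average error and $R(D)-\gamma$ under maximal error, private randomness being allowed. If $\gamma>G(D)$, some compound channel of that size cannot reliably carry even one bit.

In Part II the same threshold is proved, link by link and under average error, for unicast multi-user media with independent sources.

Part III determines the order of the worst-case number of shared random bits needed for average error $\epsilon<1/3$ at a fixed rate in $(0,R(D))$ and large $n$. It is zero for $\gamma<G(D)$, it is $\log(1/\epsilon)+O(1)$ for $G(D)<\gamma<R(D)$, and it is $\Theta(n)$ for $\gamma>R(D)$. The two boundary values of $\gamma$ are not settled.
\end{abstract}

\section{Part I: point-to-point setting}

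\subsection{Introduction to, and contribution of Part I}

Agarwal, Mitter and Sahai \cite{AMS} treat a compound channel as a black box about which one thing is known: it delivers an i.i.d.\ source to within a distortion $D$. They layer a random code on top of it and obtain every rate below $R(D)$. Here a random code is one whose realization is shared by the encoder and the decoder. Agarwal, Kopparty and Mitter \cite{AKM} show that, without this shared randomness, the set of \emph{all} channels with the distortion guarantee has zero capacity. It is conjectured in \cite{AMS} that random codes can be dispensed with for compact sets.

A single channel needs no random code, and the set of all channels needs one. At what size does the need appear, and does capacity decay gradually on the way? Part I answers this question. The relevant sizes are doubly exponential, $2^{2^{n\gamma}}$. Under average error nothing is lost while $\gamma$ is below the Gilbert-Varshamov rate $G(D)$, and everything can be lost once $\gamma$ is above it. In coding theory this rate is only a lower bound. In the present problem it is the exact answer.

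The closest positive result is due to Shaltiel and Silbak \cite{SS}. Answering a question of Guruswami and Smith \cite{GS}, they achieve rates approaching $1-H_b(D)$ without shared randomness against polynomial-size circuits which flip at most a fraction $D<1/4$ of the bits. Their existence argument depends on the number of channels in the class, and tolerates doubly exponential classes of small exponent. Its idea is that a channel from a small class cannot steer a random codeword towards another codeword. The same idea underlies the direct part below, where it is carried to general sources and to the best possible exponent. Related concentration arguments appear in \cite{Lan08,RWL}, and the device of exposing the codewords in order is from \cite{CN}.

The main contribution is the converse. It draws on three known ideas: symmetrizing a channel \cite{BBT,CN}, letting a channel fail on a set which the source rarely visits \cite{AKM}, and enclosing a sparse set of vertices in a container with a short description \cite{KW}. Containers are used to count codes in \cite{BTW}. Here the encoder is arbitrary and may be randomized, so there need be no minimum distance to exploit. The new step is a pairing of two arbitrary input distributions which a channel with a short description can carry out from either side. What remains unpaired on one of the two sides is then shown to fit in a container.

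\subsection{Notation and definitions for Part I}\label{NotI}

Logarithms are to base $2$, and $H_b$ is the binary entropy function. The source alphabet $\cX$ and the reproduction alphabet $\cY$ are finite. The source $X^n$ has law $P^n$, where $P$ is positive on $\cX$. The distortion function $d:\cX\times\cY\to[0,\infty)$ has maximum $d_{\max}$, and $d^n$ is its sum over $n$ letters. Superscripts on individual sequences are dropped. Let $\psi:\cX^n\to\cY^n$ replace each letter by a best reproduction of it, and let $D_{\min}=\sum_xP(x)\min_yd(x,y)$. The rate-distortion function is $R(\cdot)$. Throughout the paper,
\begin{align}\label{standing}
D>D_{\min}\qquad\text{and}\qquad R(D)>0 .
\end{align}
In particular $D<d_{\max}$, and $\Pr(d^n(X^n,\psi(X^n))>nD)$ is exponentially small.

The \emph{Gilbert-Varshamov rate} is
\begin{align}
G(D)\triangleq\min\big\{I(X;X'):\ X\sim P,\ X'\sim P,\ Ed(X,Y)\le D,\ Ed(X',Y)\le D\big\},
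\end{align}
where the minimum is over joint laws of $(X,X',Y)$. Both $G$ and $R$ are finite and convex on $[D_{\min},\infty)$, hence continuous at $D$. It is checked in Appendix \ref{AppG} that $G(D)<R(D)$. For fair bits and Hamming distortion, a suitable $Y$ exists exactly when $\Pr(X\ne X')\le2D$. Thus $G(D)=1-H_b(2D)$ for $D\le1/4$, and $G(D)=0$ beyond that. At $D=0.11$, for example, $R(D)\approx0.50$ and $G(D)\approx0.24$.

A channel is a sequence $\langle c^n\rangle_1^\infty$ of transition probabilities from $\cX^n$ to $\cY^n$. As in \cite{AMS}, causality is not required. A \emph{black box} is a set $\cC$ of channels for which there is a sequence $\omega_n\to0$ such that, with input $X^n$ and output $Y^n$,
\begin{align}\label{box}
\Pr\big(d^n(X^n,Y^n)>nD\big)\le\omega_n\qquad\text{for every member of }\cC .
\end{align}
Let $\cC_n$ be the set of block-length $n$ components of the members of $\cC$. The distance between two components is the maximum, over inputs, of the total variation distance between their output laws. An \emph{$\epsilon$-net} is a smallest subset of $\cC_n$ which has an element within distance $\epsilon$ of every element of $\cC_n$. Its cardinality is $\cov_n(\epsilon)$. The \emph{size exponent} of $\cC$ is
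\begin{align}
\sup_{\epsilon>0}\ \limsup_{n\to\infty}\ \frac1n\log\log\big(2\,\cov_n(\epsilon)\big).
\end{align}
It is at most $\gamma$ if $|\cC_n|\le2^{2^{n\gamma}}$ for large $n$. Rounding the transition probabilities shows that it never exceeds $\log(|\cX||\cY|)$. When a black box is constructed by specifying the sets $\cC_n$, it is understood to be their product.

Suppose that a compound channel on other finite alphabets communicates the source to within $D$, using an encoder and a decoder which share no randomness. The end-to-end channels then form a black box. Composition does not increase distances, so it does not increase the size exponent. The direct results below therefore apply to such channels by layering.

A \emph{code without shared randomness} with $M$ messages consists of a law on $\cX^n$ for each message and of decoding probabilities $\varphi(m|y)$, with $\sum_m\varphi(m|y)\le1$. Private randomness is thus allowed at each end. The code is \emph{deterministic} if neither end randomizes. It has rate $R$ if $M=2^{\lfloor nR\rfloor}$. It may depend on $\cC$, but not on the member of $\cC$ in use. The capacities $C_{\rm av}(\cC)$ and $C_{\max}(\cC)$ are the suprema of the rates at which such codes make the average and the maximal error probability, respectively, tend to $0$ uniformly over $\cC$.

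\subsection{The threshold for separation without random codes}

\subsubsection{Theorem and proof}

\begin{theorem}[Gilbert-Varshamov threshold]\label{ThI}
Assume (\ref{standing}), and let $\gamma\ge0$.
\begin{enumerate}
\item[(a)] Let $\gamma<G(D)$. Then, over black boxes of size exponent at most $\gamma$,
\begin{align}
\inf_{\cC}C_{\rm av}(\cC)=R(D),\qquad\inf_{\cC}C_{\max}(\cC)=R(D)-\gamma .
\end{align}
On each such black box, deterministic codes achieve every rate in $(\gamma,R(D))$ under average error.
\item[(b)] Let $\gamma>G(D)$. There is a black box of size exponent at most $\gamma$, with deterministic members and exponentially small $\omega_n$, which has the following property for all large $n$. Every code without shared randomness and with at least two messages has, on some member, average error at least $1/7$ and maximal error at least $1/2-1/n$.
\end{enumerate}
\end{theorem}

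\begin{IEEEproof}[Proof of (a)]
Let $\cC$ have size exponent at most $\gamma$. Fix $\epsilon>0$, $R\in(\gamma,R(D))$, and $g$ with $\gamma<g<\min\{R,G(D)\}$. The ensemble and the decoder are those of \cite{AMS}. It will be shown that a single draw from the ensemble serves all of $\cC$.

\emph{Codebook generation:} Draw $M=2^{\lfloor nR\rfloor}$ words $X_1,\dots,X_M$ independently from $P^n$. Divide the indices into groups of size $2^{\lceil ng\rceil}$.

\emph{Joint typicality:} Let $\mathcal T_n$ be the set of words whose type differs from $P$ by at most $n^{-1/3}$ in each coordinate, so that $P^n(\mathcal T_n)\to1$. Call $(x,y)$ jointly typical if $x\in\mathcal T_n$ and $d^n(x,y)\le nD$.

\emph{Decoding:} Output $i$ if it is the only index whose codeword is jointly typical with the received word. Otherwise report an error.

\emph{Error analysis:} Fix $c\in\cC_n$ and a group $I$. Given the codebook, the error probability of index $i$ is at most $\lambda(X_i)+\kappa_i$, where
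\begin{align}
\lambda(x)&\triangleq c\big(\{y:(x,y)\text{ is not jointly typical}\}\,\big|\,x\big),\\
\kappa_i&\triangleq c\big(\{y:(X_i,y)\text{ and }(X_j,y)\text{ are jointly typical for some }j\ne i\}\,\big|\,X_i\big).\label{kappa}
\end{align}
For large $n$, $E\lambda(X_i)\le\omega_n+P^n(\mathcal T_n^c)\le\epsilon$. By Lemma \ref{tail} of Appendix \ref{AppErr}, the average of $\lambda(X_i)$ over $I$ exceeds $3\epsilon$ with probability at most $\exp(-\epsilon2^{ng})$. By Lemma \ref{collide}, the average of $\kappa_i$ over $I$ exceeds $18\epsilon$ with probability at most $3\exp(-\epsilon2^{ng})$. Since $g>\gamma$,
\begin{align}\label{union}
\cov_n(\epsilon)\,2^{O(n)}\exp(-\epsilon2^{ng})\to0 .
\end{align}
Hence, with probability tending to $1$, every group has average error at most $21\epsilon$ on every channel of an $\epsilon$-net, and so at most $22\epsilon$ on all of $\cC_n$. Letting $\epsilon$ decrease slowly with $n$ gives deterministic codes of rate $R$ with vanishing average error.

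For maximal error, let the groups be the messages, and let the encoder send a uniformly chosen codeword of the group. Every rate below $R-g$ is achieved. Letting $R\uparrow R(D)$ and $g\downarrow\gamma$ gives $C_{\max}(\cC)\ge R(D)-\gamma$.

\emph{Upper bounds:} Fix $\delta>0$. The rate-distortion theorem \cite{CK} gives maps $q_n:\cX^n\to\cV_n\subseteq\cY^n$ with $|\cV_n|\le2^{n(R(D)+\delta)}$ and $\Pr(d^n(X^n,q_n(X^n))>nD)\to0$. Let $\nu$ be the law of $q_n(X^n)$, and fix $y_0\in\cY^n$. For each $B\subseteq\cV_n$ with $|B|\le2^{n\gamma}$ and $\nu(B)\le1/n$, put in $\cC_n$ the channel which outputs $y_0$ when $q_n(x)\in B$ and $q_n(x)$ otherwise. This is a black box, and $\log|\cC_n|=O(n2^{n\gamma})$.

On the channel with $B=\emptyset$, the average probability of correct decoding is at most $|\cV_n|/M$. So $C_{\rm av}\le R(D)+\delta$.

Next take a code of rate above $R(D)+\delta-\gamma$. The sets $B_m=\{v\in\cV_n:\varphi(m|v)>1/2\}$ are disjoint. So at most $n$ messages have $\nu(B_m)>1/n$, and at most $2^{n(R(D)+\delta-\gamma)}$ have $|B_m|>2^{n\gamma}$. At most one has $\varphi(m|y_0)>1/2$. For large $n$ some message $m$ has none of these properties. Its error probability on the channel with $B=B_m$ is at least $1/2$. So $C_{\max}\le R(D)+\delta-\gamma$.
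\end{IEEEproof}

\begin{IEEEproof}[Proof of (b)]
Fix $g\in(G(D),\gamma)$. Call $x,x'\in\cX^n$ \emph{confusable}, written $x\sim x'$, if some $y$ has $d^n(x,y)\le nD$ and $d^n(x',y)\le nD$. For each confusable pair fix such a word $y(x,x')=y(x',x)$. Let $\Gamma(x)=\{x':x'\sim x\}$. Lemma \ref{pairs} of Appendix \ref{AppG} gives $\eta>0$ such that, for large $n$,
\begin{align}\label{super}
P^n(A),\,P^n(B)\ge2^{-n\eta}\quad\Longrightarrow\quad\sum_{x'\in B}P^n(x')\,P^n\big(A\cap\Gamma(x')\big)>2^{-ng}.
\end{align}

\emph{Lists and containers:} Let $t_0=\lceil n2^{ng}\rceil$ and $T=nt_0$. A \emph{list} $\ell$ is a sequence of $T$ entries. Each entry is a word of $\cX^n$ or a blank, and a blank is confusable with nothing. Define
\begin{align}
U(\ell)&\triangleq\{x:x\text{ is confusable with no entry of }\ell\},\\
V(\ell)&\triangleq\{x':P^n(U(\ell)\cap\Gamma(x'))\le2^{-ng}\}.
\end{align}
A \emph{container} is the empty set, or a set of the form $U(\ell)$ or $V(\ell)$ whose $P^n$-probability is less than $2^{-n\eta}$. By (\ref{super}) with $A=U(\ell)$ and $B=V(\ell)$, at least one of these two sets is a container, whatever the list.

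\emph{The black box:} For each list $\ell$, container $Z$ and word $y_0\in\cY^n$, put in $\cC_n$ the channel which acts on $x$ as follows.
\begin{enumerate}
\item If $x$ is confusable with an entry of $\ell$, and $x'$ is the first such entry, output $y(x,x')$.
\item Otherwise, if $x\in Z$, output $y_0$.
\item Otherwise, output $\psi(x)$.
\end{enumerate}
The container $Z$ may come from a list other than $\ell$. Rule 1 never causes excess distortion. So (\ref{box}) holds with $\omega_n=2^{-n\eta}+\Pr(d^n(X^n,\psi(X^n))>nD)$. There are $(|\cX|^n+1)^T$ lists, so $\log|\cC_n|=O(n^32^{ng})$, and the size exponent is at most $g$.

Let $Q_0$ and $Q_1$ be arbitrary laws on $\cX^n$. Two randomly chosen elements $c_0,c_1$ of $\cC_n$ will be constructed, each independent of its input, such that
\begin{align}\label{close}
\text{the output laws of $c_0$ with input $Q_0$ and of $c_1$ with input $Q_1$ are within total variation }2/n .
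\end{align}

\emph{Pairing the two input laws:} Define measures $a_1=Q_0$, $b_1=Q_1$, and
\begin{align}
a_{t+1}(x)=a_t(x)\big(1-b_t(\Gamma(x))\big),\qquad b_{t+1}(x')=b_t(x')\big(1-a_t(\Gamma(x'))\big).
\end{align}
At step $t$ each of the two measures loses the mass
\begin{align}
\mu_t\triangleq\sum_{x\sim x'}a_t(x)b_t(x').
\end{align}
Therefore $a\triangleq a_{T+1}$ and $b\triangleq b_{T+1}$ have the same total mass $\rho$. The numbers $\mu_t$ are non-increasing and have sum at most $1$, so $\mu_{T+1}\le1/T$.

To draw an entry from a measure of mass less than $1$ will mean that the missing mass is given to the blank. Let the list of $c_0$ have independent entries, the $t$-th drawn from $b_t$. Let the list of $c_1$ have independent entries, the $t$-th drawn from $a_t$.

Feed $Q_0$ to $c_0$. By induction, $a_t(x)$ is the probability that the input is $x$ and is confusable with none of the first $t-1$ entries. So the probability that Rule 1 is used and produces $y$ is
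\begin{align}\label{symm}
\sum_{t=1}^T\ \sum_{x\sim x':\ y(x,x')=y}a_t(x)\,b_t(x').
\end{align}
The same computation for $Q_1$ and $c_1$ gives the same expression. Rule 1 thus contributes equally to the two output laws. The inputs which escape Rule 1 have measure $a$ in the first experiment and $b$ in the second.

\emph{Containing one remainder:} Draw an auxiliary list $\ell^*$ whose first $t_0$ entries are independent draws from $b$ and whose other entries are blank. Write $U=U(\ell^*)$ and $V=V(\ell^*)$. By the union bound,
\begin{align}
E\,a(U^c)\le t_0\sum_xa(x)\,b(\Gamma(x))=t_0\,\mu_{T+1}\le1/n .
\end{align}
By the definition of $V$,
\begin{align}
b(V^c)\le2^{ng}\sum_{x'}b(x')\,P^n(U\cap\Gamma(x'))=2^{ng}\sum_{x\in U}P^n(x)\,b(\Gamma(x)).
\end{align}
Now $\Pr(x\in U)=(1-b(\Gamma(x)))^{t_0}$, and $u(1-u)^{t_0}\le1/t_0$ on $[0,1]$. Hence $E\,b(V^c)\le2^{ng}/t_0\le1/n$. Fix a realization of $\ell^*$ with
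\begin{align}
a(U^c)+b(V^c)\le2/n .
\end{align}

If $\rho=0$, (\ref{close}) already holds, so let $\rho>0$. Suppose that $U$ is a container. Give $c_1$ the empty container. Its outputs outside Rule 1 then have measure $\rho\pi$, where $\pi$ is the image of $b/\rho$ under $\psi$. Give $c_0$ the container $U$, and draw its word $y_0$ from $\pi$, independently of its list. Its outputs under Rule 2 have measure $a(U)\pi$. Together with (\ref{symm}), this shows that the two output laws have a common part of mass $1-\rho+a(U)=1-a(U^c)$, which proves (\ref{close}). If $U$ is not a container, then $V$ is one. In that case exchange the roles of $c_0$ and $c_1$ and use $b(V^c)\le2/n$.

\emph{Error probability:} Take a code with $M\ge2$ messages. Split the messages into sets $\mathcal M_0$ and $\mathcal M_1$, each of size at least $M/3$. Let $Q_i$ be the input law when the message is uniform on $\mathcal M_i$. By (\ref{close}), the probabilities of decoding into $\mathcal M_0$ in the two experiments differ by at most $2/n$. The two error probabilities therefore sum to at least $1-2/n$. So for some $i$ and some element of $\cC_n$, the error averaged over $\mathcal M_i$ is at least $1/2-1/n$. On that channel the maximal error is at least $1/2-1/n$, and the average error is at least $\frac13(\frac12-\frac1n)\ge\frac17$ when $n\ge14$.
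\end{IEEEproof}

\subsubsection{Extensions}

Average error suffices for a separation architecture, although the index produced by a source code need not be uniform. Let the index take at most $2^{nR'}$ values, with law $\pi$ and $R'<R(D)$. Take a code from (a) with $M$ messages and rate above $R'$. For large $n$ the indices can be given disjoint sets of messages, with $\lceil\pi(m)M/2\rceil$ messages for index $m$. The sender picks a message from the set privately and uniformly. No message is then used with probability above $2/M$, so the error is at most twice the average error.

Resource consumption can also be preserved, up to $o(1)$. For a given uniformly bounded cost function on $\cX^n$, Chebyshev's inequality shows that the codebook average differs from the source average by $o(1)$ with probability tending to $1$. This can be required together with the event used in (a).

\subsection{A note on the compactness conjecture}\label{compact}

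The conjecture in \cite{AMS} does not name a topology, and its truth depends on the choice.

Suppose that $\cC$ is compact for the supremum over $n$ of the distances defined above. Then $\cov_n(\epsilon)$ is bounded in $n$. At any rate $R<R(D)$, the expected error of the i.i.d.\ codebook tends to $0$ uniformly over $\cC$, by (\ref{box}) and Lemma \ref{types}. So does the expected sum of the errors over an $\epsilon$-net. Choose a codebook no worse than the expectation and discard the worse half of its messages. Deterministic codes thus achieve $R(D)$, even under maximal error and even if $G(D)=0$. On this reading the conjecture holds.

Suppose instead that convergence is required at each block-length separately. The black box of Theorem \ref{ThI}(b) is a product of finite sets, hence compact. On this reading the conjecture fails. Theorem \ref{ThI} gives the growth of the covering numbers at which the first behavior can turn into the second.

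\subsection{Recapitulation and further development for Part I}

The worst-case average-error capacity without shared randomness was shown to fall from $R(D)$ to $0$ as the size exponent crosses $G(D)$. The case $\gamma=G(D)$ is left open, as is the threshold for causal channels. The channels in the converse violate the distortion constraint on rare inputs, as (\ref{box}) permits. The theorem therefore makes no claim about the best rate of codes with a given minimum distance.

\section{Part II: multi-user setting}

\subsection{Introduction to, and contribution of Part II}

In \cite{AMS}, the links of a unicast network are converted to reliable links one at a time. A random code leaves the input law of a converted link unchanged, so the other links are undisturbed. Whether random codes are needed for compact media is left there as a question.

A deterministic code does change the input law, and the medium may respond by damaging a different link. Part II shows that a medium whose size exponent is below the thresholds of the converted links cannot do this.

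\subsection{Notation and definitions for Part II}

The notation of Subsection \ref{NotI} is retained. Let $\mathcal E$ be a finite set of links, that is, of ordered pairs of users. Link $e$ has its own $\cX_e,\cY_e,P_e,d_e$ and $D_e$, which satisfy (\ref{standing}), and its own functions $R_e(\cdot)$ and $G_e(\cdot)$. The sources of different links are independent.

A medium is a sequence of transition probabilities from $\prod_e\cX_e^n$ to $\prod_e\cY_e^n$. It stands for the physical medium together with the existing modems, which are assumed to share no randomness. A \emph{multi-user black box} is a set of media such that (\ref{box}) holds on every link when every link is fed its source. Its size exponent is defined as in Part I. Codes are layered on each link separately. Messages are uniform, and are independent of each other and of the remaining sources.

\subsection{The threshold for separation without random codes in the unicast setting}

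\begin{theorem}[Gilbert-Varshamov threshold: unicast, multi-user setting]\label{ThII}
Let $\gamma\ge0$.
\begin{enumerate}
\item[(a)] Let a multi-user black box have size exponent at most $\gamma$. Let $\mathcal F$ be a set of links with $G_e(D_e)>\gamma$, and choose rates $r_e\in(\gamma,R_e(D_e))$ for $e\in\mathcal F$. There are deterministic codes of these rates such that, uniformly over the black box, the average error tends to $0$ on every link in $\mathcal F$, and the probability of excess distortion tends to $0$ on every other link.
\item[(b)] There is a multi-user black box of size exponent at most $\gamma$ in which the conclusion of Theorem \ref{ThI}(b) holds on every link with $G_e(D_e)<\gamma$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Number the links of $\mathcal F$ as $1,\dots,k$. Choose $g>\gamma$ smaller than all their $r_e$ and $G_e(D_e)$. Draw their codebooks independently, and decode as in Part I. Fix $\epsilon>0$, a medium $w$ in an $\epsilon$-net, and a link $e\in\mathcal E$.

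\emph{Failure of joint typicality:} Feed links $1,\dots,j$ with uniformly chosen codewords, and all other links with their sources. Given the codebooks, let $\Lambda_j$ be the probability that the input and output of link $e$ are not jointly typical. For large $n$, $\Lambda_0\le\epsilon$. Given the first $j-1$ codebooks, $\Lambda_j$ is the average of $2^{\lfloor nr_j\rfloor}$ independent $[0,1]$-valued variables, one for each codeword of link $j$, each with mean $\Lambda_{j-1}$. By Lemma \ref{tail},
\begin{align}
\Pr\big(\Lambda_j>3^j\epsilon,\ \Lambda_{j-1}\le3^{j-1}\epsilon\big)\le\exp(-\epsilon2^{ng}).
\end{align}
So $\Lambda_k\le3^k\epsilon$, except with probability at most $k\exp(-\epsilon2^{ng})$.

\emph{Confusion between codewords:} Let $e\in\mathcal F$, and condition on all the other codebooks. Averaging over the other inputs and discarding the other outputs turns $w$ into a point-to-point channel which does not depend on codebook $e$. Lemma \ref{collide} applies, because it requires no distortion guarantee. So the average of the terms (\ref{kappa}) is at most $18\epsilon$, except with probability at most $3\exp(-\epsilon2^{ng})$.

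By (\ref{union}), some choice of codebooks satisfies these bounds for all links and all media in the net. Every probability in (a) is then at most $(3^k+19)\epsilon$ on the whole black box. Let $\epsilon$ decrease slowly with $n$.

For (b), let the links act in parallel. Use the black box of Theorem \ref{ThI}(b) on each link with $G_e(D_e)<\gamma$, and the map $\psi$ on the others. The logarithms of the cardinalities add, so the size exponent is at most $\gamma$.
\end{IEEEproof}

\subsection{Recapitulation for Part II}

Each link was shown to have the threshold that it would have alone. Links whose thresholds exceed $\gamma$ can be converted by deterministic codes while the others continue to deliver their sources.

\section{Part III: How much shared randomness is needed?}

\subsection{Introduction to, and contribution of Part III}

Above $G(D)$ some shared randomness may be needed. Part III shows that the amount has a second threshold, at $R(D)$. Below it, a number of bits independent of the block-length is enough. Above it, a number proportional to the block-length can be necessary.

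Ahlswede \cite{Ahl} reduces shared randomness by sampling a few codebooks from a random code, and part (d) below is an application of his method. Langberg \cite{Lan04} uses list decoding and $O(\log n)$ shared bits against channels which flip a limited fraction of the bits of every input. A reduction to $O(n\log n)$ bits for black boxes, also by list decoding, is sketched in \cite{ASM}. Part (a) starts from list decoding too. The bound on the size of the compound set is what removes the dependence on $n$.

\subsection{Notation and definitions for Part III}

The setting is that of Subsection \ref{NotI}. A \emph{code with $K$ keys} consists of a random variable with $K$ values, called the key, and of a code without shared randomness for each value. All these codes have the same message set. The key is independent of the message and is known to the encoder and the decoder. The member of $\cC$ in use may depend on the code, but not on the value of the key. The \emph{error} is averaged over the key and a uniform message, and its supremum over $\cC_n$ is then taken.

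\subsection{The amount of shared randomness needed for separation}

\begin{theorem}[Second threshold]\label{ThIII}
Assume (\ref{standing}). Let $\gamma\ge0$ and $0<R<R(D)$.
\begin{enumerate}
\item[(a)] Let $\gamma<R(D)$. There is a constant $L$, depending only on $P,d,D,R$ and $\gamma$, with the following property. For every black box of size exponent at most $\gamma$ and every fixed $K$, there are rate $R$ codes with $K$ keys and error at most $7L/K$ for all large $n$.
\item[(b)] Let $\gamma>G(D)$. On the black box of Theorem \ref{ThI}(b), for all large $n$, every rate $R$ code with $K$ keys has error at least $1/(7K)$.
\item[(c)] Let $\gamma>R(D)$. There are a black box of size exponent at most $\gamma$, not depending on $R$, and a number $\theta=\theta(R)>0$ such that, for all large $n$, every rate $R$ code with at most $2^{n\theta}$ keys has error at least $1/3$.
\item[(d)] Let $g>\gamma$. On every black box of size exponent at most $\gamma$ there are rate $R$ codes with $2^{\lceil ng\rceil}$ keys and vanishing error.
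\end{enumerate}
\end{theorem}

\begin{IEEEproof}
\emph{Part (a):} The message can be padded with private random bits, so assume $R>\gamma$. Fix $r\in(R,R(D))$. Put $L=\lceil\log|\cY|/(r-R)\rceil$, $\epsilon=L/(4K)$ and $M=2^{\lfloor nR\rfloor}$. Draw words $X_{m,u}$, for $1\le m\le M$ and $u\in\mathbb Z_K$, independently from $P^n$. By Lemma \ref{types}, the probability that some $y$ is jointly typical with more than $L$ of them is at most
\begin{align}
|\cY|^n\big(KM2^{-nr}\big)^{L+1}\to0 .
\end{align}
By Lemma \ref{tail} and (\ref{union}), with probability tending to $1$ the average of $\lambda$ over all $KM$ words is at most $3\epsilon$ on every channel of an $\epsilon$-net. Fix words with both properties.

Now draw independent uniform shifts $\sigma_1,\dots,\sigma_M\in\mathbb Z_K$. These will be fixed as part of the code. The key $s$ is uniform on $\mathbb Z_K$. Under key $s$, message $m$ is sent as $X_{m,s+\sigma_m}$, and the decoder of Part I is applied to these $M$ words. Thus the index $(m,u)$ belongs to key $u-\sigma_m$. Whatever the shifts, the transmitted index is uniform on all $KM$ indices. So joint typicality fails with probability at most $3\epsilon$ on the net.

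Fix $c$ in the net. Let $F_{m,u}$ be the set of words $y$ jointly typical with some $X_{m',u'}$ for which $m'<m$ and $u'-\sigma_{m'}=u-\sigma_m$. Put
\begin{align}
f_m\triangleq\frac1K\sum_uc(F_{m,u}\,|\,X_{m,u}).
\end{align}
For each $y$ at most $L$ indices $(m',u')$ give a jointly typical word. Given $\sigma_1,\dots,\sigma_{m-1}$, each one with $m'<m$ has the same key as $(m,u)$ with probability $1/K$. Hence $E[f_m|\sigma_1,\dots,\sigma_{m-1}]\le L/K$. By Lemma \ref{tail}, the average of the $f_m$ is at most $3L/K$, except with probability at most $\exp(-LM/K)$. The same holds with $m'>m$ in place of $m'<m$. Since $R>\gamma$, some choice of shifts satisfies both bounds on the whole net. The error on $\cC_n$ is then at most $6L/K+3\epsilon+\epsilon=7L/K$.

\emph{Part (b):} Some value of the key has probability at least $1/K$. Apply Theorem \ref{ThI}(b) to the code for that value.

\emph{Part (c):} Choose $D'\in(D_{\min},D)$ and $g$ with $R(D')<g<\gamma$. Put $\tau=(\gamma-g)/2$ and $\alpha=(D-D')/(2d_{\max})\in(0,1)$. Take maps $q_n:\cX^n\to\cV_n\subseteq\cY^n$ with $|\cV_n|\le2^{ng}$ and $\Pr(d^n(X^n,q_n(X^n))>nD')\to0$. Let $\nu$ be the law of $q_n(X^n)$.

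Define a channel $\bar c$ as follows. Each input letter is independently replaced, with probability $\alpha$, by a fresh draw from $P$. The map $q_n$ is applied to the resulting word $\tilde X$. With input $X^n$, the word $\tilde X$ has law $P^n$, and with probability tending to $1$ it differs from $X^n$ in at most $2\alpha n$ places. Since $D'+2\alpha d_{\max}=D$, the channel $\bar c$ satisfies (\ref{box}).

Write $\mathsf Tf(x)=E[f(\tilde X)\mid\text{input }x]$. The General Hypercontractivity Theorem \cite[Ch.~10]{OD} states that $\|\mathsf Tf\|_p\le\|f\|_2$, with norms under $P^n$, whenever $p>2$ and
\begin{align}
1-\alpha\le(p-1)^{-1/2}\big(\min_xP(x)\big)^{1/2-1/p}.
\end{align}
The right side tends to $1$ as $p\downarrow2$, so such a $p$ exists and does not depend on $n$. Apply this to the indicator of $q_n^{-1}(B)$ and use Markov's inequality. For every $B\subseteq\cV_n$,
\begin{align}\label{hyper}
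P^n\{x:\bar c(B|x)>1/4\}\le4^p\,\nu(B)^{p/2}.
\end{align}

Fix $y_0\in\cY^n$. Consider any choice of at most $2^{n\tau}$ collections, each consisting of pairwise disjoint subsets of $\cV_n$. Let $Z$ be the set of $x$ with $\bar c(B|x)>1/4$ for some $B$ in one of the collections. If $P^n(Z)\le1/n$, put in $\cC_n$ the channel which outputs $y_0$ on $Z$ and acts as $\bar c$ elsewhere. This is a black box. A collection is described by a map from $\cV_n$ to $\{0,1,\dots,|\cV_n|\}$. So $\log|\cC_n|=O(n2^{n(g+\tau)})$, and the size exponent is less than $\gamma$.

Put $\theta=\min\{\tau,R(p-2)/8\}$. Take a code with $M=2^{\lfloor nR\rfloor}$ messages, $K\le2^{n\theta}$ keys and decoders $\varphi_s$. For each $s$, the sets $B_{s,m}=\{v\in\cV_n:\varphi_s(m|v)>1/2\}$ are disjoint. Call $(s,m)$ \emph{light} if $\nu(B_{s,m})\le M^{-1/2}$. Form $Z$ from the light sets, with one collection for each key. By (\ref{hyper}), for large $n$,
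\begin{align}
P^n(Z)\le4^pK\,M^{-(p-2)/4}\le1/n .
\end{align}
So the corresponding channel belongs to $\cC_n$. On it, the probability of correct decoding has three contributions.
\begin{itemize}
\item Inputs in $Z$ all produce $y_0$, and contribute at most $1/M$.
\item For each key at most $M^{1/2}$ messages are not light. These contribute at most $M^{-1/2}$.
\item For a light pair $(s,m)$ and an input outside $Z$, the output is in $B_{s,m}$ with probability at most $1/4$. These cases contribute at most $\frac14+\frac34\cdot\frac12=\frac58$.
\end{itemize}
The sum is less than $2/3$ for large $n$.

\emph{Part (d):} Use a uniform key, and draw an independent i.i.d.\ codebook for each of its $K=2^{\lceil ng\rceil}$ values. On a fixed channel, the average errors of these codebooks are independent $[0,1]$-valued variables. By (\ref{box}) and Lemma \ref{types}, their mean is at most $\epsilon$ for large $n$. By Lemma \ref{tail} and (\ref{union}), some draw has error at most $3\epsilon$ on an $\epsilon$-net, and so at most $4\epsilon$ on $\cC_n$. Let $\epsilon$ decrease slowly with $n$.
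\end{IEEEproof}

\subsection{Discussion}

The two thresholds have an informal explanation. Selecting a member of the black box amounts to giving the channel about $2^{n\gamma}$ bits of information about the code. About $2^{nG(D)}$ sample codewords let it find a rival for the transmitted word, or else confine half of the code to a rare set. A short key defeats this attack, because the rival seldom belongs to the right key. About $2^{nR(D)}$ bits describe the whole decoder, once the output has been confined to a source code. The channel can then recognize the inputs which would be decoded reliably, and these are rare enough for it to discard them.

\subsection{Recapitulation for Part III}

Fix a rate in $(0,R(D))$ and an error $\epsilon<1/3$. In the worst case over black boxes of size exponent at most $\gamma$, the number of shared bits needed at large block-lengths is
\begin{align}
\begin{cases}
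0, & \gamma<G(D),\\
\log(1/\epsilon)+O(1), & G(D)<\gamma<R(D),\\
\Theta(n), & \gamma>R(D).
\end{cases}
\end{align}
The constants may depend on $P,d,D,\gamma$ and the rate. Their best values are not determined here.

\section{Recapitulation}

The need for random codes in black-box separation is governed, in the worst case, by the doubly exponential size of the compound set. It begins at the Gilbert-Varshamov rate, on a single link and in a unicast network, and it grows with the block-length only once the size exponent reaches the rate-distortion function.

\appendices

\section{Error analysis in the proof of Theorem \ref{ThI}(a)}\label{AppErr}

The first two lemmas are standard. The third is where $G(D)$ enters the direct part.

\begin{lemma}\label{tail}
Let $f_1,\dots,f_k$ take values in $[0,1]$ and be adapted to a filtration $(\mathcal G_i)$. Put $m_i=E[f_i|\mathcal G_{i-1}]$. For every $u>0$,
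\begin{align}
\Pr\Big(\sum_if_i>3u,\ \sum_im_i\le u\Big)\le\exp(-u).
\end{align}
\end{lemma}

\begin{IEEEproof}
On $[0,1]$, $\exp(f)\le1+2f$. So $E[\exp(f_i)|\mathcal G_{i-1}]\le\exp(2m_i)$, and $E\exp\sum_i(f_i-2m_i)\le1$. On the stated event the exponent exceeds $u$. Apply Markov's inequality.
\end{IEEEproof}

\begin{lemma}\label{types}
Let $r<R(D)$ and $g<G(D)$. For all large $n$, all $y\in\cY^n$ and all $x'\in\cX^n$,
\begin{align}
P^n\{x:(x,y)\text{ is jointly typical}\}&\le2^{-nr},\label{t1}\\
P^n\{x:\text{some word is jointly typical with both }x\text{ and }x'\}&\le2^{-ng}.\label{t2}
\end{align}
\end{lemma}

\begin{IEEEproof}
The probability that $X^n$ has a given joint type $J$ with a fixed word is at most $2^{-nI(J)}$, where $I(J)$ is the mutual information of $J$. There are polynomially many joint types \cite{CK}.

A joint type of $(x,x')$ which occurs in (\ref{t2}) is the marginal of a law on $\cX\times\cX\times\cY$ whose two expected distortions are at most $D$, and whose two $\cX$-marginals are within $n^{-1/3}$ of $P$. Every limit of such laws as $n\to\infty$ is admissible in the definition of $G(D)$. By compactness and continuity of mutual information, the least value of $I(J)$ has limit inferior at least $G(D)$. This proves (\ref{t2}). The same argument for the joint type of $(x,y)$ proves (\ref{t1}).
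\end{IEEEproof}

\begin{lemma}\label{collide}
Fix $\epsilon>0$, $R<R(D)$ and $0<g<G(D)$. For all large $n$ the following holds for every transition probability $c$ from $\cX^n$ to $\cY^n$. Let $X_1,\dots,X_M$, with $M=2^{\lfloor nR\rfloor}$, be independent with law $P^n$. Let $\kappa_i$ be given by (\ref{kappa}), and let $I$ be a fixed set of at least $2^{ng}$ indices. Then
\begin{align}
\Pr\Big(\frac1{|I|}\sum_{i\in I}\kappa_i>18\epsilon\Big)\le3\exp(-\epsilon2^{ng}).
\end{align}
\end{lemma}

\begin{IEEEproof}
Define
\begin{align}
\chi(x,x')&\triangleq c\big(\{y:(x,y)\text{ and }(x',y)\text{ are jointly typical}\}\,\big|\,x\big),\\
\bar\chi(x')&\triangleq\sum_xP^n(x)\chi(x,x'),\qquad S\triangleq\sum_{j=1}^M\bar\chi(X_j).
\end{align}
By (\ref{t2}), $\bar\chi\le2^{-ng}$ everywhere. Choose $r\in(R,R(D))$. Averaging first over $x'$, with $x$ and $y$ fixed, (\ref{t1}) gives $E\bar\chi(X_j)\le2^{-nr}$. So $ES\le\epsilon$ for large $n$. Apply Lemma \ref{tail} to the independent variables $2^{ng}\bar\chi(X_j)$, with $u=\epsilon2^{ng}$:
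\begin{align}\label{Sbound}
\Pr(S>3\epsilon)\le\exp(-\epsilon2^{ng}).
\end{align}

For $i\in I$ put $f_i=\min\{1,\sum_{j<i}\chi(X_i,X_j)\}$, and for $i\notin I$ put $f_i=0$. Then
\begin{align}
E[f_i\,|\,X_1,\dots,X_{i-1}]\le\sum_{j<i}\bar\chi(X_j)\le S .
\end{align}
Lemma \ref{tail} with $u=3\epsilon|I|$ gives
\begin{align}\label{fbound}
\Pr\Big(\sum_{i\in I}f_i>9\epsilon|I|,\ S\le3\epsilon\Big)\le\exp(-3\epsilon|I|).
\end{align}
Exposing the codewords in the opposite order gives the same bound for $f_i'=\min\{1,\sum_{j>i}\chi(X_i,X_j)\}$. Since $\kappa_i\le f_i+f_i'$, the lemma follows from (\ref{Sbound}) and the two versions of (\ref{fbound}).
\end{IEEEproof}

\section{Two properties of the Gilbert-Varshamov rate}\label{AppG}

\emph{Proof that $G(D)<R(D)$:} Let $(X,Y)$ attain $R(D)$. Since $D>D_{\min}$, the distortion constraint has a finite Lagrange multiplier $\beta$, and $p(y|x)$ is proportional in $y$ to $p(y)2^{-\beta d(x,y)}$ \cite[Sec.~10.7]{CT}. So $p(x|y)>0$ for every $x$ and every $y$ with $p(y)>0$. Draw $X'$ from $p(\cdot|Y)$, independently of $X$ given $Y$. Then
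\begin{align}
G(D)\le I(X;X')=R(D)-I(X;Y|X').
\end{align}
If the last term were zero, then $\Pr(X=x|Y=y)=\Pr(X=x|X'=x')$ would hold for all $x$, all $x'$ and all such $y$. Then $X$ and $Y$ would be independent, contrary to $R(D)>0$.

\begin{lemma}\label{pairs}
Let $g>G(D)$. There is $\eta>0$ such that (\ref{super}) holds for all large $n$ and all $A,B\subseteq\cX^n$.
\end{lemma}

\begin{IEEEproof}
By continuity, choose $D'\in(D_{\min},D)$ with $G(D')<g$. Put $\alpha=(D-D')/(2d_{\max})$. Choose $\eta>0$ so small that
\begin{align}\label{eta}
\zeta\triangleq1-3\sqrt\eta/\alpha>0\qquad\text{and}\qquad G(D')+2\eta<\zeta g .
\end{align}
Let $(X^n,X'^n,Y^n)$ be i.i.d.\ with a law which attains $G(D')$.

Marton's inequality \cite{Mar} states that any law $Q$ on $\cX^n$ can be coupled with $P^n$ so that the expected Hamming distance is at most $\sqrt{(n\ln2/2)\,\mathrm{KL}(Q\|P^n)}$, where $\mathrm{KL}$ is relative entropy in bits. For $Q=P^n(\cdot|A)$ the relative entropy is $\log(1/P^n(A))\le n\eta$, so the expected distance is at most $n\sqrt\eta$. Use this coupling to generate $\tilde X\sim P^n(\cdot|A)$ from $X^n$. In the same way, with independent randomness, generate $\tilde X'\sim P^n(\cdot|B)$ from $X'^n$.

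By Markov's inequality, each of the two Hamming distances exceeds $\alpha n$ with probability at most $\sqrt\eta/\alpha$. By the law of large numbers, $d^n(X^n,Y^n)$ and $d^n(X'^n,Y^n)$ are both at most $n(D+D')/2$ with probability tending to $1$, at a rate which does not depend on $A$ or $B$. When all four bounds hold, $\tilde X$ and $\tilde X'$ are both within distortion $nD$ of $Y^n$. Let $F$ be the set of confusable pairs in $A\times B$, and let $\tilde J$ be the law of $(\tilde X,\tilde X')$. It follows that $\tilde J(F)\ge\zeta$ for large $n$.

Since $\tilde X-X^n-X'^n-\tilde X'$ is a Markov chain,
\begin{align}
\mathrm{KL}(\tilde J\,\|\,P^n\times P^n)=I(\tilde X;\tilde X')+\log\frac1{P^n(A)}+\log\frac1{P^n(B)}\le n\big(G(D')+2\eta\big).
\end{align}
Data processing for the indicator of $F$ now gives
\begin{align}
\zeta\,\log\frac1{(P^n\times P^n)(F)}\le n\big(G(D')+2\eta\big)+1 .
\end{align}
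By (\ref{eta}), $(P^n\times P^n)(F)>2^{-ng}$ for large $n$. This is (\ref{super}).
\end{IEEEproof}

\end{document}
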